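# Random Function Placement Is Near-Optimal for Diverse Service Chains under Slow Re-Placement and Usage Prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** In network function virtualization, a service passes through $L$ of $K$ virtual network functions (VNFs) in a prescribed order, while a virtual machine (VM) can change its VNF only once per frame. This paper characterizes the resulting cost–delay tradeoff on every directed topology. The model has fixed per-use prices, no per-frame capacity limits, and on average at least $K\ln K$ arrivals per VM and frame.

Suppose that chains are uniformly random and that some policy, possibly centralized and clairvoyant, has cost $\Phi$ and mean delay $D$ frames. Then VMs that draw their VNFs at random, ignoring the traffic, achieve cost arbitrarily close to $\Phi$ with delay $O((D+L)\log 2L)$. A first-passage formula gives the optimal tradeoff to the same accuracy. For nonuniform chains the bound is multiplied by a diversity parameter, which is $O(\log K)$ for Zipf popularity.

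For uniform chains and Poisson arrivals, a weaker version holds under quadratic prices, with a delay factor of order $L\log K$ at fixed cost accuracy and large loads. For uniform chains on a $d$-regular platform, one hop per $s$ VNFs, with $s$ dividing $L$, gives an optimal delay per VNF of order $Kd^{-1/s}$, up to an additive constant.

## I. Introduction

Network function virtualization (NFV) lets an operator run firewalls, transcoders and other functions as software on interchangeable VMs. A service is a chain of such VNFs. Installing a VNF interrupts a VM, so placement changes on a slow timescale, whose unit we call a frame. Processing and routing run on a fast one.

The two timescales make the order of a chain expensive. A service whose next VNF is not installed nearby must either pay to travel or wait for a later frame. Services with different orders want different placements, and there can be $K!/(K-L)!$ service types. The basic design question is how much delay is unavoidable at a given cost, and how much a placement rule must know to approach that limit.

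Chen *et al.* [1] studied two-timescale chaining with arbitrarily permuted chains. They drive placement and routing by per-type queues. Using Lyapunov optimization [2] and learning [3], they give cost–backlog tradeoffs $[\epsilon,1/\epsilon]$ and $[\epsilon,\log^2(\epsilon)/\sqrt\epsilon]$. Related controllers handle general cloud networks [4], reconfiguration overhead [5], mixed-cast traffic [6] and service graphs [7]. Static embeddings can be approximated by randomized rounding [8].

These guarantees do not compare the delay with the best possible on the given platform, and the two-timescale loss bound of [1] grows with the number of types. Lower bounds of the Berry–Gallager kind [9] concern slot-level noise and do not capture the delay caused by order.

This paper answers the design question for diverse chains, up to a logarithmic factor and one frame per VNF. We work at the frame level, with fixed per-use prices, no per-frame capacity limits and many arrivals per frame. For uniform chains, independent random placement is within $O(\log 2L)$ of every policy (Theorem 1). This factor does not depend on the topology, the prices, or the numbers of VMs and VNFs. To our knowledge, no such characterization was previously available for two-timescale chaining. The reason behind it is that one placement is shared by many services, so it carries almost no information about a typical one.

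Two further results concern uniform chains. Theorem 2 treats quadratic prices, as used in [1], under Poisson arrivals and with a larger delay factor. Theorem 3 evaluates the tradeoff on regular platforms. It also shows that routing which sees only the next VNF can lose a factor of order $K$. Placement can therefore ignore the chains, but routing cannot.

There are precedents in other settings. Oblivious reconfigurable networks trade latency against hops [10], [11], and our counting of itineraries resembles theirs. There the links change, whereas here the topology is given and the functions change. Random placement is also order-optimal in coded caching [12]. Our proofs use spread measures [13], [14], the minimum fragments of Park and Pham [15], McDiarmid's replacement argument [16] and the likelihood encoder [17]. Spread measures were applied to minimum-weight problems in [14]. The new steps are to extract a spread measure from an arbitrary control policy and to turn it into a delay bound with no loss in cost.

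Section II gives the model and Section III the main result. Section IV treats quadratic prices and regular platforms. Section V gives examples, and Section VI concludes.

## II. System Model

**Table I. Notation**

| Symbol | Meaning |
|---|---|
| $N,K,L$ | Numbers of VMs, of VNFs, and of VNFs per chain |
| $T,S$ | Arrival horizon in frames; expected number of services |
| $\Pi(v,\tau)$ | VNF hosted by VM $v$ in frame $\tau$ |
| $v_j,t_j$ | VM and lag of the $j$-th step of a service |
| $c_r,U_r$ | Price of resource $r$; its mean use per service |
| $\Phi,D$ | Mean cost and mean delay per service |
| $\sigma$ | Diversity parameter (small for diverse chains) |

The platform is a directed graph on $N$ VMs, with $K\ge2$ VNFs. A *resource* $r$ is a VM or a link, and each use of it costs $c_r\ge0$. In frame $\tau$, VM $v$ hosts one VNF $\Pi(v,\tau)$. We call $(v,\tau)$ a *cell*. As in [1], a VM with several VNFs is represented by a cluster of VMs joined by free links. Processing and transmission are instantaneous on the scale of a frame.

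Services arrive in frames $1,\dots,T$, where $T\ge K^2L$. A service has an entry VM $v_0$, an arrival frame $\tau_0$, and a chain $X=(X_1,\dots,X_L)$ of distinct VNFs. An *itinerary* $\gamma$ consists of

- a *route* $\mathbf v=(v_1,\dots,v_L)$ of VMs,
- integer *lags* $0=t_0\le t_1\le\dots\le t_L$, and
- for each $j$, a simple path from $v_{j-1}$ to $v_j$, empty if the two coincide.

It is *feasible* if $\Pi(v_j,\tau_0+t_j)=X_j$ for all $j$. Its delay is $t_L$. Its cost $c(\gamma)$ is the sum of the prices of its $L$ executions and of its hops. Let $c(\mathbf v)$ be the least cost of an itinerary with route $\mathbf v$, or $\infty$ if there is none.

A *policy* is any randomized map from all arrivals and chains, including future ones, to a placement and feasible itineraries. Let $S<\infty$ be the expected number of services, and write $\langle f\rangle=S^{-1}\mathbb E\sum_i f_i$ for an average over services. Define
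$$\Phi=\langle c(\gamma)\rangle,\qquad D=\langle t_L\rangle,\qquad U_r=\langle\text{number of uses of }r\rangle .$$
Only policies with $D<\infty$ need be considered.

The VNFs are partitioned into $G$ groups. The *pattern* of a chain is its sequence of groups, and $K_j$ is the size of the group of $X_j$. Let $\mathcal A$ record the entry VMs, arrival frames and patterns of all services. The law of $\mathcal A$ is arbitrary.

**Assumption 1 (diverse chains).** Given $\mathcal A$, the chains are independent. For some $\kappa\ge1$, each chain satisfies
$$\mathbb P(X_j=x_j\ \forall j\in J\mid\mathcal A)\le\prod_{j\in J}\frac{\kappa}{K_j}\quad\text{for all }J\text{ and }x. \tag{1}$$
We put $\sigma=\kappa G$.

**Assumption 2 (slow placement).** $S\ge NTK\ln K$.

Write $(K)_m=K!/(K-m)!$, and recall that $(K)_m\ge(K/e)^m$. Three cases of Assumption 1 follow.

1. *Uniform chains.* Given $\mathcal A$, all $(K)_L$ types are equally likely. Then $G=1$ and $\sigma=e$, even when $L=K$.
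2. *Constrained orders.* The groups occur in any prescribed order, and distinct variants are chosen uniformly within each group. Then $\sigma=eG$.
3. *Skewed popularity.* A chain has probability proportional to $\prod_jp_{x_j}$. Grouping popularities within a factor of two gives $\sigma\le2e(1+\log_2(p_{\max}/p_{\min}))$. This is $O(\log K)$ for a Zipf law with fixed exponent.

To verify the third case, suppose the pattern selects $k$ VNFs from a group of size $m$. Condition on some of them being selected. By swapping, the selection probabilities of any two other VNFs differ by a factor of at most two, so each is at most $2k/m$. Hence $u$ given VNFs occupy $u$ given positions with probability at most $(2k/m)^u/(k)_u\le(2e/m)^u$. Different groups are independent given the pattern.

## III. Random Placement and the Optimal Cost–Delay Tradeoff

### A. First-passage formula and near-optimality

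Let $\pi$ be the law of a uniform VNF from a uniform group. It gives $X_j$ the probability $\pi_j=1/(GK_j)$, so the factors in (1) equal $\sigma\pi_j$.

> **Algorithm 1: Random placement with chain-aware routing** (parameter $\epsilon>0$)
>
> 1. Each VM draws its VNF for each frame independently from $\pi$, and announces the draws in advance.
> 2. Each service takes a feasible itinerary with $0<t_1<\dots<t_L$ that minimizes $c(\gamma)+\epsilon t_L$.

For a given service, let $W_{j,v}$ be independent geometric variables on $\{1,2,\dots\}$ with means $1/\pi_j$. Define the first-passage value
$$\Psi(\epsilon)=\Big\langle\mathbb E_W\min_{\mathbf v}\Big[c(\mathbf v)+\epsilon\sum_{j=1}^LW_{j,v_j}\Big]\Big\rangle. \tag{2}$$
This is the mean length of a shortest path in a layered graph with independent node weights. It involves no placement decisions.

**Theorem 1.** *Let Assumptions 1 and 2 hold on any platform with per-use prices. Put $\ell=\lceil\log_2L\rceil+1$ and $\Gamma=C\sigma\ell$, where $C$ is an absolute constant.*

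*(a) Algorithm 1 satisfies $\Phi+\epsilon D\le\Psi(\epsilon)$.*

*(b) Every policy satisfies $\Psi(\epsilon)\le\Phi+\epsilon\Gamma(D+L)$ for all $\epsilon>0$. Hence*
$$\Psi(\epsilon/\Gamma)-\epsilon L\ \le\ \inf_{\text{policies}}(\Phi+\epsilon D)\ \le\ \Psi(\epsilon). \tag{3}$$

*(c) Take any policy, with uses $U_r$ and delay $D$, and any $\eta>0$. If the prices used in Step 2 are drawn from a suitable finite list, Algorithm 1 has mean use at most $U_r+\eta$ on every resource and mean delay at most $\Gamma(D+L)+\eta$.*

*Proof.* See Appendices A and B. ∎

Part (c) matches the benchmark resource by resource. Up to $\eta$, it therefore preserves the cost and all long-run capacity constraints, as well as any continuous increasing tariff on average loads. Queue feedback, coordination and prediction can together save only the factor $\Gamma$ and one frame per VNF. The proof gives $C=4\cdot10^4$, which we have not tried to optimize.

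**Remark 1.** Part (a) needs neither assumption and holds for each fixed chain. With $G=1$, Algorithm 1 therefore attains $\Psi$ for every mix of service types, while (b) limits all policies on the uniform mix. Under Assumption 2 it is thus nearly minimax optimal over all mixes.

### B. Distributed implementation

Step 1 uses no traffic information beyond the fixed groups. Step 2 uses the topology, the prices and the announced draws. Let $C_j(v,t)$ be the least cost of finishing $j$ steps by lag $t$, with step $j$ at $v$, and let $\operatorname{dist}$ be the least path price. Then
$$C_j(v,t)=\min\Big\{C_j(v,t-1),\ c_v+\min_u\big[C_{j-1}(u,t-1)+\operatorname{dist}(u,v)\big]\Big\},$$
where the second option requires $\Pi(v,\tau_0+t)=X_j$. Here $C_0(v_0,\cdot)=0$, and the other boundary values are infinite.

The recursion can stop once a fixed cheapest route would have finished, which takes at most $GKL$ frames in expectation. Given the distances, a service needs $O(N^2GKL^2)$ expected operations. No per-type state is stored.

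### C. Why adaptive placement gains little

The following lemma is the only property of a policy used in Theorems 1 and 2.

**Lemma 1.** *Let Assumptions 1 and 2 hold, and fix a policy. Given $\mathcal A$, each service $i$ has a law $\mu_i$ on itineraries, not necessarily feasible, under which its route and paths are distributed as under the policy. These laws satisfy*
$$\mu_i\{(v_j,t_j)=z_j\ \forall j\in J\}\le4\prod_{j\in J}\sigma\pi_j\quad\text{for all }J\text{ and }z, \tag{4}$$
$$\langle\mathbb E_{\mu_i}(t_L+L)\rangle\le4(D+L). \tag{5}$$

*Proof.* Condition on $\mathcal A$. Let $\Pi^\circ$ be the placement in frames $1,\dots,2T$, and let $I_i$ be its mutual information with the chain of service $i$. The chains are independent, so $\sum_iI_i$ is at most the entropy of $\Pi^\circ$. Thus
$$\sum_iI_i\le2NT\ln K,\qquad\langle I_i\rangle\le2/K. \tag{6}$$

For service $i$, let $\rho$ be the density of the joint law of $(X,\Pi^\circ)$ with respect to the product of its marginals. Under the product law, the nonnegative function $\rho\ln\rho-\rho+1$ has mean $I_i$. It is at least $\rho/e$ when $\rho>e$. So under the joint law,
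$$\mathbb P(\rho>e)\le eI_i. \tag{7}$$

Call an outcome *typical* if $\rho\le e$ and $t_L\le KL$, and keep its itinerary unchanged. On other outcomes, insert before each step an independent extra wait, uniform on $\{0,\dots,K-1\}$. Let $\mu_i$ be the resulting law.

On a typical outcome, the event in (4) forces $(X_j)_{j\in J}$ to equal values read from $\Pi^\circ$ at fixed cells. Since $\rho\le e$, (1) bounds this contribution by $e\prod_J\sigma\pi_j$. On the other outcomes, the extra waits produce the specified lags with probability at most $K^{-|J|}\le\prod_J\sigma\pi_j$. As $e+1<4$, this proves (4).

The mean extra delay is at most
$$\tfrac{KL}2\big(\mathbb P(t_L>KL)+eI_i\big)\le\tfrac12\mathbb Et_L+\tfrac e2KLI_i .$$
Averaging and using (6) gives (5). ∎

## IV. Quadratic Prices and Explicit Delay Laws

Throughout this section, chains are uniform and Assumption 2 holds.

### A. Quadratic prices

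Let $y_r(\tau)$ be the number of uses of $r$ in frame $\tau$, and suppose they are billed $c_ry_r(\tau)^2$. Matching average loads is then not enough, since fluctuations are also charged.

A policy carries the load $\bar y_r=SU_r/T$ per frame. If all but an $o(1)$ fraction of each resource's expected load falls in the first $T$ frames, Jensen's inequality shows that the policy pays at least $(1-o(1))\sum_rc_r\bar y_r^2$ per frame.

**Theorem 2.** *Let the arrivals at VM $n$ be independent Poisson variables with mean $\lambda_n$ per frame. Take any platform, any policy with loads $\bar y_r$ and delay $D$, and any $\eta\in(0,1/2]$. Under uniform random placement there is a routing rule with*
$$\frac1T\sum_{\tau\ge1}\mathbb E\,y_r(\tau)^2\le(1+\eta)(\bar y_r^2+\bar y_r)\quad\text{for every }r, \tag{8}$$
*and with mean delay $O\big(L\eta^{-3}\log(K/\eta)\big)\cdot(D+L)$.*

*Proof.* See Appendix C. ∎

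The linear term in (8) is the Poisson variance of indivisible services, and it is negligible on resources with large loads. For bounded $L$ and fixed $\eta$, the delay factor is $O(\log K)$ on every platform. The routing rule is built from the benchmark, and we do not claim that it is efficient.

### B. How much delay one hop saves

Let $w=D/L$ be the delay per VNF, and let $h$ be the mean number of hops per VNF. Put $g(x)=(1+x)\ln(1+x)-x\ln x$.

**Theorem 3.**

*(a) If all out-degrees are at most $d\ge1$, every policy satisfies*
$$1+w\ge\big((K)_L\big)^{1/L}\,d^{-h}\exp\Big(-1-g(h)-\frac{2+\ln K}{K}\Big). \tag{9}$$

*(b) If every VM has at least $d$ out-neighbors and $s$ divides $L$, random placement achieves $h=1/s$ and $w\le1+3Kd^{-1/s}$. The constant $3$ can be replaced by $1/e+o(1)$ as $s\to\infty$ and $d^{1/s}\to\infty$.*

*(c) Call a policy* myopic *if it acts causally and learns each $X_j$ only when step $j-1$ of that service is complete. If $L\le K/2$, then on any platform a myopic policy with $h\le1/2$ has $w\ge\lfloor K/44\rfloor/8$.*

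*Proof.* See Appendix D. ∎

Let $w^*$ be the least delay per VNF on a $d$-regular platform subject to $h\le1/s$, where $s$ divides $L$. Parts (a) and (b) give, with absolute constants,
$$1+w^*=\Theta\big(1+Kd^{-1/s}\big).$$
If $s$, $d^{1/s}$, $Kd^{-1/s}$ and $K/L$ all tend to infinity, then
$$w^*=(1+o(1))\,\frac Ke\,d^{-1/s}.$$
In this regime random placement attains the optimal leading constant.

## V. Worked Examples

*Routing must see the chain.* Take a complete platform with $K^2+1$ VMs, uniform chains of even length $L\le K/2$, and Assumption 2. With one hop per two VNFs, random placement has delay at most $4L$ by Theorem 3(b). Every myopic policy with the same hop budget has delay $\Omega(KL)$ for large $K$, however it adapts its placement. This supports the type-aware routing of [1].

*The factor $\sigma$ is necessary.* Take one VM and $G$ equal groups. Each chain picks one uniform VNF from each group, in a fixed order, so $L=\sigma=G$. Cycling through all VNFs group by group gives $D+L\le3K$. Random placement has mean delay at least $G(K-1)$, and so loses a factor of at least $G/6$.

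*Some condition like Assumption 2 is necessary.* Let services with uniform chains reach a single VM more than $L$ frames apart. Following each chain gives a delay below $L$. Random placement needs at least $L(K-1)$ on average.

## VI. Conclusions

For diverse chains, slow placement and per-use prices, a first-passage formula describes the optimal cost–delay tradeoff on every topology. It is accurate to a factor $O(\sigma\log2L)$ and one frame per VNF, and independent random placement attains it. We do not know whether the logarithm is necessary, or whether the factor $L$ in Theorem 2 can be removed. Hard per-frame capacities and time-varying prices are not covered.

## Appendix

### A. Proof of Theorem 1(a)

Fix a service and its chain. Say that a cell is *open for step $j$* if it hosts $X_j$. Consider an auxiliary system in which each cell is open for each step $j$ independently, with probability $\pi_j$.

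We compare the two systems by McDiarmid's argument [16]. Fix $y$. Consider the event that some feasible itinerary with $0<t_1<\dots<t_L$ has $c(\gamma)+\epsilon t_L\le y$. It depends on finitely many cells. Change these from the auxiliary law to the real law one at a time.

An itinerary uses a cell at most once. So, given the other cells, either the event holds regardless, or it holds exactly when the current cell is open for a step in some set $J$. The VNFs of the chain are distinct, so the change raises this probability from $1-\prod_J(1-\pi_j)$ to $\sum_J\pi_j$. The real optimum is therefore stochastically no larger than the auxiliary one.

In the auxiliary system, store one partial itinerary for each reachable pair $(j,v)$. Among those stored at the pairs $(j-1,u)$, choose one that minimizes its value plus $\operatorname{dist}(u,v)$. Extend it to $v$, and wait for the first later cell of $v$ that is open for step $j$.

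The start of this wait depends only on the variables of earlier steps. So the waits are independent and distributed as the $W_{j,v}$. By induction, the best stored value at step $L$ is the minimum in (2). ∎

### B. Proof of Theorem 1(b) and (c)

Call $z=(j,v)$ a *site*, put $\pi_z=\pi_j$, and identify a route with its $L$ sites. Give the sites independent exponential weights $\omega_z$ with rates $\pi_z$. The next lemma adapts the fragmentation argument of [15] to weights and to measures of small mass.

**Lemma 2.** *Let $\nu$ be a measure of mass $a>0$ on routes, and let $B>0$. Suppose that every nonempty set $F$ of sites satisfies*
$$\nu\{\mathbf v\supseteq F\}\le4\prod_{z\in F}\frac{B\pi_z}{|F|}. \tag{10}$$
*Let $M$ be the least weight of a route in the support of $\nu$. Then for every integer $q\ge1$,*
$$\mathbb P(M>288qB\ell)\le(1+17a)^{-q}.$$

*Proof.* The vector $\omega/q$ is distributed as the coordinatewise minimum of $q$ independent copies of $\omega$. It therefore suffices to take $q=1$. Let $\mathcal E=\{M\le288B\ell\}$.

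Realize $\omega_z$ as the first point of a Poisson process of rate $\pi_z$. For $0\le i<\ell$, put $s_i=2^{\ell-1-i}$ and $b_i=144B/s_i$. Let $O_i$ be the set of sites with a point in $[b_i,2b_i)$. These intervals are disjoint, so the sets $O_i$ are independent.

*Fragments.* Let $\mathcal H_0$ be the support of $\nu$. For $A\in\mathcal H_i$, its *fragment* is a smallest set of the form $A'\setminus O_i$ with $A'\in\mathcal H_i$ and $A'\subseteq A\cup O_i$. Ties are broken by a fixed rule. The fragment is a subset of $A$. Let $\mathcal L_i$ be the family of fragments of size greater than $s_i/2$, and let $\mathcal H_{i+1}$ be the family of the others. Members of $\mathcal H_i$ have size at most $s_i$, and $\mathcal H_i$ is independent of $O_i$.

Each member of $\mathcal H_i$ extends to a route of $\mathcal H_0$ by adding sites of total weight at most $288Bi$. This follows by induction, since passing from $A'$ to $A'\setminus O_i$ removes at most $s_i$ sites of weight below $2b_i$. Hence $\mathcal E$ occurs whenever some $O_i$ contains a member of $\mathcal H_i$.

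If $\mathcal E$ fails, no fragment is empty. Since $s_{\ell-1}=1$, following the successive fragments of any route in $\mathcal H_0$ must lead to a member of some $\mathcal L_i$. That member is a subset of the route. By (10) and $|F|>s_i/2$,
$$a\,\mathbf 1_{\mathcal E^c}\le4\sum_i\sum_{F\in\mathcal L_i}72^{-|F|}\prod_{z\in F}b_i\pi_z. \tag{11}$$

*Counting.* Condition on $\mathcal H_i$. The odds that $z\in O_i$ are $e^{b_i\pi_z}-1\ge b_i\pi_z$. So for disjoint sets $O$ and $F$,
$$\mathbb P(O_i=O)\prod_{z\in F}b_i\pi_z\le\mathbb P(O_i=O\cup F). \tag{12}$$

For each set $Z$ containing a member of $\mathcal H_i$, fix one such member $A_Z$. Suppose that $F$ is the fragment of $A$ when $O_i=O$, and put $Z=O\cup F$. Then $A_Z$ exists, $A_Z\subseteq A\cup O$, and $A_Z\setminus O\subseteq F$. Minimality of $F$ forces $F\subseteq A_Z$.

The pair $(Z,F)$ determines $O$. By (12), the expectation of the $i$-th inner sum in (11) is therefore at most
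$$\mathbb P(\mathcal E)\sum_{k>s_i/2}\binom{s_i}{k}72^{-k}.$$
The sum over $k$ equals $1/72$ when $s_i=1$, and is at most $18^{-s_i/2}/72$ otherwise. Its total over $i$ is at most $1/68$. Thus $a\,\mathbb P(\mathcal E^c)\le\mathbb P(\mathcal E)/17$, which is the claim. ∎

*Proof of (b).* Fix $\mathcal A$ and a service, and take its law $\mu$ from Lemma 1. Put
$$Y=\min_{\mathbf v}\Big[c(\mathbf v)+\epsilon\sum_j\omega_{j,v_j}\Big].$$
We compare the quantiles of $Y$ with those of the route cost under $\mu$.

Represent a sample from $\mu$ as a function of a uniform $x\in(0,1)$, arranged so that its route cost $\hat c(x)$ is nondecreasing. For $m\ge1$, let $d_m$ be the mean of $t_L+L$ on the band $(2^{-m-1},2^{-m}]$. Let $\nu_m$ be the measure on routes given by the part of this band where $t_L+L\le2d_m$. By Markov's inequality, its mass $a_m$ is at least $2^{-m-2}$.

On this part, the lags at $k$ given steps form a nondecreasing sequence. The number of such sequences is at most
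$$\binom{\lfloor2d_m\rfloor-L+k}{k}\le\Big(\frac{2ed_m}{k}\Big)^k .$$
Summing (4) over them gives (10) with $B=2e\sigma d_m$. Put $\theta_m=576e\sigma\ell d_m$. Lemma 2 yields
$$\mathbb P\big(Y>\hat c(2^{-m})+\epsilon q\theta_m\big)\le(1+17a_m)^{-q}. \tag{13}$$

For $m\ge2$ and $q=1$, the complementary probability is at least $2^{-m+2}/(1+2^{-m+2})\ge2^{-m+1}$. So for $x\in(2^{-m},2^{-m+1}]$, the $x$-quantile of $Y$ is at most $\hat c(x)+\epsilon\theta_m$.

For $m=1$, the right side of (13) is at most $2^{-q}$. So for $q\ge2$ and $x\in(1-2^{-q+1},1-2^{-q}]$, the $x$-quantile is at most $\hat c(x)+\epsilon q\theta_1$.

Integrating over $x$, and using $\sum_m2^{-m-1}d_m=\mathbb E_\mu(t_L+L)$, we get
$$\mathbb EY-\mathbb E_\mu c(\mathbf v)\le\epsilon\Big(\tfrac32\theta_1+\sum_{m\ge2}2^{-m}\theta_m\Big)\le3456\,e\,\epsilon\sigma\ell\;\mathbb E_\mu(t_L+L).$$
Since $1-e^{-\pi_j}\le\pi_j$, the variables can be coupled so that $W_{j,v}\le1+\omega_{j,v}$. Averaging over services and applying (5) gives
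$$\Psi(\epsilon)\le\Phi+\epsilon L+13824\,e\,\epsilon\sigma\ell(D+L).$$
This proves (b) with $C=4\cdot10^4$. Replacing $\epsilon$ by $\epsilon/\Gamma$ gives the left side of (3). ∎

*Proof of (c).* For each positive price vector, run Algorithm 1 with $\epsilon=1$ and record its vector of mean uses and delay. Let $\mathcal C$ be the closed convex hull of all points that are coordinatewise at least one of these vectors. We show that $\mathcal C$ contains $P=((U_r)_r,\Gamma(D+L))$.

Otherwise, some linear functional with nonnegative coefficients is strictly smaller at $P$ than its infimum on $\mathcal C$. Points of $\mathcal C$ are nonnegative, so this remains true after slightly increasing every coefficient. Normalize the delay coefficient to $1$ and read the other coefficients as prices. This contradicts (a) and (b), which hold for all prices. Hence $P\in\mathcal C$, and a finite mixture comes within $\eta$ in every coordinate. ∎

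### C. Proof of Theorem 2

We prove (8) with $1+O(\eta)$, which suffices after rescaling $\eta$. Let $\mu^n$ be the average of the laws of Lemma 1 over services entering at $n$. It satisfies (4) with $\sigma\pi_j=e/K$, and $\sum_n\lambda_n\mathbb E_{\mu^n}[\text{uses of }r]=\bar y_r$. Set
$$B=\lceil13L/\eta\rceil,\qquad R=\lceil16\eta^{-2}\ln(KL/\eta)\rceil .$$

*The rule.* A random *plan* $p$ consists of an itinerary from $\mu^n$, a uniform lane $q\in\{0,\dots,R-1\}$, and uniform offsets $o_j\in\{0,\dots,B-1\}$, all independent. It keeps the route and paths of the itinerary. It performs the transfer and execution of step $j$ at lag
$$BR(t_j+j)+Bq+o_j .$$
Different steps thus use disjoint windows of frames.

Let $\Lambda(p,X)=K^L$ if $p$ is feasible for $X$, and $0$ otherwise. Let $Z=\mathbb E_p\Lambda(p,X)$. If $Z\ge1-\eta$, the service samples a plan from the law of $p$ reweighted by $\Lambda/Z$, as in [17]. Otherwise it *falls back*. It draws a fresh route and paths from $\mu^n$, and performs each step in the first later frame in which the chosen VM hosts the required VNF.

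We have $\mathbb E_\Pi\Lambda=1$. If two plans share $u$ cells, then
$$\mathbb E_\Pi[\Lambda(p,X)\Lambda(p',X')]=K^u\,\mathbf 1\{\text{both request the same VNF in each shared cell}\}. \tag{14}$$

*Fallback is rare.* For fixed $X$, the variable $Z$ is the average of $R$ variables $Z_q$ of mean one. They are independent, since lanes use disjoint frames. The VNFs of $X$ are distinct, so (14) with $X'=X$ vanishes if a cell is shared by two different steps. By (4), two independent plans in one lane agree on a set $J$ of steps with probability at most $4(e/(KB))^{|J|}$. Hence
$$\mathbb EZ_q^2\le1+4\sum_{J\ne\emptyset}(e/B)^{|J|}\le1+4(e^{eL/B}-1)\le2 .$$
It follows that $\mathbb Ee^{-xZ_q}\le e^{-x+x^2}$ for $x\ge0$. Taking $x=\eta/2$ gives
$$\mathbb P(Z<1-\eta)\le e^{-R\eta^2/4}\le\delta:=(\eta/(KL))^4 .$$

*Regular loads.* Fix $r$ and $\tau$. Let $Q_n(t)$ be the probability that an unweighted plan from $n$ uses $r$ at lag $t$. Given $\Pi$, the mean load from services that do not fall back is at most
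$$m_1(\tau)=\frac1{1-\eta}\sum_{n,t}\lambda_n\,\mathbb E_{p,X}\big[\Lambda(p,X)\mathbf 1\{p\text{ uses }r\text{ at lag }t\}\big].$$
The sum is over $1\le\tau-t\le T$, and the plan starts in frame $\tau-t$.

Expand $m_1(\tau)^2$ using independent pairs $(p,X)$ and $(p',X')$. Averaging (14) over the chains gives $K^u/(K)_u$. This equals $1$ for $u\le1$ and is always at most $e^u$. At most one shared cell lies in frame $\tau$. So the factor is at most $e^{2u'}$, where $u'$ counts the shared cells outside that frame.

Condition on $p'$, on the itinerary and lane of $p$, and on the offset of the step of $p$, if any, whose window contains $\tau$. This determines whether both plans use $r$ in frame $\tau$. The other steps of $p$ hit cells of $p'$ independently, with probabilities that sum to at most $L/B$. So when both plans use $r$ in that frame, the conditional mean of $e^{2u'}$ is at most $\exp((e^2-1)L/B)\le e^\eta$. With $\|\cdot\|_2$ the $L^2$ norm over placements,
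$$\|m_1(\tau)\|_2\le\frac{e^{\eta/2}}{1-\eta}\sum_{n,t}\lambda_nQ_n(t). \tag{15}$$

*Fallback loads.* For a fixed route, the time $Y$ that the fallback procedure would take is a sum of $L$ independent geometric variables of mean $K$. Thus $\mathbb P(Y\ge t)\le2^Le^{-t/(2K)}$, and $\sum_t\mathbb P(Y\ge t)^{1/4}=O(KL)$.

Consider the probability, given $\Pi$ and the route, of falling back and performing a specified step at lag $t$. It lies in $[0,1]$ and has mean at most $\min\{\delta,\mathbb P(Y\ge t)\}$. Its $L^2$ norm is therefore at most $(\delta\,\mathbb P(Y\ge t))^{1/4}$. These bounds sum over $t$ to $O(\eta)$.

*Conclusion.* Let $m(\tau)=\mathbb E[y_r(\tau)\mid\Pi]$. By (15) and Minkowski's inequality, there are numbers $\beta_t\ge0$ with
$$\|m(\tau)\|_2\le\sum_{t:\,1\le\tau-t\le T}\beta_t,\qquad\sum_t\beta_t\le(1+O(\eta))\bar y_r .$$
A service uses $r$ at most once per frame, and services choose independently given $\Pi$. So $y_r(\tau)$ is conditionally Poisson, and
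$$\sum_\tau\mathbb Ey_r(\tau)^2=\sum_\tau\mathbb E\big[m(\tau)^2+m(\tau)\big]\le T\Big(\sum_t\beta_t\Big)^2+T\sum_t\beta_t .$$
This is (8).

A plan lasts at most $2BR(t_L+L)$ frames. Since $\mathbb E_\Pi\Lambda=1$, (5) shows that plans contribute at most $8BR(D+L)/(1-\eta)$ to the mean delay. Fallback contributes at most $\sum_t\min\{\delta,\mathbb P(Y\ge t)\}=O(\eta)$. Finally, $BR=O(L\eta^{-3}\log(K/\eta))$ because $L\le K$. ∎

### D. Proof of Theorem 3

*(a)* We may assume $w\le K$. Condition on $\mathcal A$, and write $\mathsf H$ for entropy. When $t_L\le T$, the itinerary and $\Pi^\circ$ determine the chain. Therefore
$$\ln(K)_L\le I_i+\mathsf H(\gamma)+\mathbb P(t_L>T)\,L\ln K .$$

Each step of $\gamma$ is specified by its number of hops, the chosen out-links and its lag increment. A nonnegative integer variable of mean $x$ has entropy at most $g(x)$, and $g$ is concave. So
$$\langle\mathsf H(\gamma)\rangle\le L\big[g(h)+h\ln d+g(w)\big].$$
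Also $\langle\mathbb P(t_L>T)\rangle\le wL/T\le1/K$. Now (6) and $g(w)\le1+\ln(1+w)$ give (9).

*(b)* Split the chain into blocks of $s$ VNFs. For each block, consider $d$ out-neighbors of the current VM. Hop to the one that completes the block first, using only later frames. The completion frame is a stopping time for the placement, so the next block sees fresh draws. Bounding geometric variables by exponential ones gives $w\le1+(K/s)\mathbb EY$, where $Y$ is the minimum of $d$ independent $\mathrm{Gamma}(s,1)$ variables.

View $Y$ as the first time at which one of $d$ unit-rate Poisson processes has $s$ points. Restarting the count every $x$ time units shows that $\mathbb EY\le x/\mathbb P(Y\le x)$. Put $u=d^{-1/s}$ and $x=\theta su$. Since $s!\le e\sqrt s\,(s/e)^s$,
$$\mathbb P(Y>x)\le\exp\Big(-\frac{d\,e^{-x}x^s}{s!}\Big)\le\exp\Big(-\frac{(\theta e^{1-\theta u})^s}{e\sqrt s}\Big).$$

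If $u\le1/2$, take $\theta=1$. The last fraction is then at least $e^{-1/2}$, so $\mathbb EY\le3su$. If $u>1/2$, then $\mathbb EY\le s\le2su$. For any fixed $\theta>1/e$, the fraction diverges as $s\to\infty$ and $u\to0$. This gives the constant $1/e+o(1)$.

*(c)* We may assume $m=\lfloor K/44\rfloor\ge1$. Condition on $\mathcal A$ and on the policy's private randomness. List the VNFs of all services in the order in which they are revealed, as $Y_1,Y_2,\dots$.

The history $Y_{<k}$ determines the service and step $j$ to which $Y_k$ belongs, together with $v_{j-1}$ and $t_{j-1}$. Given this history, $Y_k$ is uniform on at least $K/2$ values. By the chain rule, the quantities $I'_k=I(Y_k;\Pi^\circ\mid Y_{<k})$ sum to at most $2NT\ln K$.

At each step, at least one of the following occurs:

- the step uses a link;
- $t_j-t_{j-1}\ge m$;
- the service has $t_L>T$;
- $Y_k$ is among the at most $m$ VNFs that $\Pi^\circ$ shows at $v_{j-1}$ at lags $t_{j-1},\dots,t_{j-1}+m-1$.

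If $Y_k$ were conditionally independent of $\Pi^\circ$, the last event would have probability at most $2m/K$. Applying (7) given the history bounds its true probability by $2em/K+eI'_k$. Averaging over all steps gives
$$1\le h+\frac wm+\frac w{K^2}+\frac{2em}K+\frac{2e}{KL}.$$
The last two terms total less than $1/4$, and $h\le1/2$. Hence $2w/m\ge1/4$. ∎
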